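# Tame and Wild Search Spaces under θ-Subsumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning in Inductive Logic Programming is a search through clauses ordered by $\theta$-subsumption. Van der Laag and Nienhuys-Cheng proved that the space of all clauses has no *ideal* (locally finite, complete and proper) refinement operator. In this article we classify all *convex* search spaces of first order clauses, with constants and function symbols allowed. Such a space is either *wild* or *tame*. A wild space embeds every countable partial order and has no ideal operator. In a tame space, the reduced members that generalize a given member are disjoint unions of *zigzag paths* and of pieces from a finite list, and an ideal upward operator exists whenever membership is decidable. We also prove that it is decidable which case holds for a version space with a bottom clause. The function-free case characterizes the universal intervals in the homomorphism order of finite relational structures, a problem left open by Hubička, Nešetřil, Oviedo and Serra.

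## 1 Introduction

Systems for Inductive Logic Programming (ILP) learn by moving through a search space of clauses. The space is usually ordered by $\theta$-subsumption, in which $C$ is at least as general as $D$ if $C\theta\subseteq D$ for some substitution $\theta$. A refinement operator lists the moves that are available at a clause. It is *ideal* if the moves are finite in number and computable, never lead to an equivalent clause, and suffice to reach every proper generalization (upward) or every proper specialization (downward).

Van der Laag and Nienhuys-Cheng [8] showed that no ideal operator exists for the space of all clauses, provided that the language has a predicate of arity at least two. A learner seldom needs all clauses, however. It needs those between a top clause and a bottom clause, or those consistent with its examples. These spaces are *convex*: a clause that lies between two members is a member. We answer three questions.

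1. Which convex search spaces have an ideal upward refinement operator?
2. How complicated can such a space be?
3. Can we tell from the clauses that specify a space whether it has such an operator?

The next example shows that one literal can change the answer.

*Example 1.* Consider the bottom clauses

$B_1=\ \leftarrow red(X),arc(X,Y),blue(Y)$

$B_2=\ \leftarrow red(X),arc(X,Y),blue(Y),green(Y)$

If a generalization of $B_1$ contains a path from a red to a blue variable, then it is equivalent to its shortest such path. These paths are zigzags such as

$\leftarrow red(X_1),arc(X_1,Y_1),arc(X_2,Y_1),arc(X_2,Y_2),blue(Y_2).$

They form one infinite chain. Up to equivalence there are only finitely many other generalizations, and an ideal upward operator exists.

Now take a cycle of eight arcs with alternating directions. Put $red$, $blue$ and $green$ on three of its variables, at distances 3, 2 and 3 around the cycle. The result is a reduced generalization of $B_2$. By Theorem 4, this one clause forces the generalizations of $B_2$ to contain a copy of every countable partial order.

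We show that nothing lies between these two kinds of behaviour. Call a convex space *wild* if a generalization step within it can destroy a cyclic component of a reduced clause, and *tame* otherwise. In answer to Question 1, a convex space with decidable membership has an ideal upward operator iff it is tame, iff it fails to embed some countable partial order (Theorem 14).

The answer to Question 2 is our main result (Theorem 13). In a tame space with bottom clause $B$, every reduced clause is a disjoint union of zigzags and of pieces whose size is bounded in terms of $B$ alone. Zigzags are thus the only way in which such a space can be infinite. This leads to a positive answer to Question 3 for version spaces with a bottom clause (Theorem 16).

**Related work.** In ILP, ideal and related operators have been obtained by weakening the ordering under a bottom clause [1, 12], or by keeping to tree-shaped concepts [9]. Extremal members of version spaces of conjunctive queries are studied in [3].

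Function-free clauses are relational structures, and $\theta$-subsumption is their homomorphism order. Nešetřil and Tardif [10] described the gaps of this order. Ten Cate and Dalmau [2] gave a small construction of the upward covers of acyclic structures with constants. Section 4 adapts their construction to function symbols.

Fiala, Hubička, Long and Nešetřil [5] proved that every interval of undirected graphs is a gap or embeds every countable partial order. Intervals of oriented trees were settled in [6, 7], and [6] announces universality for intervals of digraphs whose upper core is connected and has a cycle. These papers leave the characterization for all digraphs and for relational structures open. Section 3 extends the method of [5] to clauses. To our knowledge the structure theorem and the decision procedure are new even for relational structures.

**Outline of the article.** Section 2 fixes the terminology. Section 3 treats wild spaces, and Section 4 defines an ideal upward operator for tame ones. The structure theorem is proved in three steps in Section 5. Section 6 contains the decision procedure and the consequences for definite clauses and digraphs. Section 7 concludes.

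## 2 Notation and Definitions

### 2.1 Notation

A clause is a finite set of literals, and $|C|$ is the number of literals of $C$. The sign of a literal is treated as part of its predicate symbol. Constants are function symbols of arity 0. The *terms* of a clause include all subterms. When we count clauses we identify variants.

A substitution $\theta$ *maps $C$ into $D$* if $C\theta\subseteq D$. We then write $C\succeq D$, and use $\succ$ and $\sim$ for the strict part and the equivalence. The union of $C$ and $D$, with their variables renamed apart, is written $C+D$. It subsumes $E$ iff both $C$ and $D$ do.

We use the following standard facts; see Plotkin [11]. Every nonempty finite set of clauses has a least generalization. A clause is *reduced* if it subsumes no proper subset of itself. A substitution that maps a reduced clause into itself permutes its variables, and equivalent reduced clauses are variants. Every clause has a *retraction*: a substitution that maps it onto a reduced subset and fixes that subset.

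### 2.2 Definitions

Let $S$ be a set of clauses.

- $S$ is *convex* if $C\succeq E\succeq D$ and $C,D\in S$ imply $E\in S$.
- $B\in S$ is a *bottom clause* of $S$ if every member of $S$ subsumes $B$.
- $S$ is *universal* if every countable partial order embeds in $S/{\sim}$.
- An *ideal upward operator* $\delta$ assigns to every $C\in S$ a finite and computable set of proper generalizations of $C$ in $S$. Iterating $\delta$ must lead from $C$ to an equivalent of every $E\in S$ with $E\succ C$. Ideal downward operators are defined dually.
- The *version space* given by clauses $A,B,N_1,\ldots,N_k$ is
$$\{E\mid A\succeq E\succeq B\text{ and }E\not\succeq N_j\text{ for all }j\}.$$
It is convex. For $k=0$ it is an *interval*. Several positive examples can be replaced by their least generalization $B$.

The *incidence graph* of a clause has its variables and literals as nodes, and one edge for every occurrence of a variable in a literal.

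- A *component* is the set of literals of a connected component of this graph.
- A clause is *acyclic* if the graph has no cycle. Two parallel edges count as a cycle. It is *$g$-sparse* if all its subsets of at most $g$ literals are acyclic.
- If $X$ occurs in a literal $L$ of an acyclic component $K$, then the *branch* $K[X,L]$ consists of the literals that are reached from $X$ through $L$.
- *Blocks* are defined like components, except that literals are joined when they share any term, ground or not.

A substitution maps a block into a single block. Hence a clause is reduced iff its blocks are reduced and none of them subsumes another.

A convex space $S$ is *wild* if it contains clauses $E\succeq D$ such that $D$ is reduced and has a cyclic component $K$ with $K\not\succeq E$. Otherwise $S$ is *tame*. The space of [8] is wild, as the empty clause and $\{p(X,X)\}$ show.

**Lemma 1.** *Let $K$ be a component of a reduced clause $D$.*

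1. *A substitution that maps $K$ into $D$ permutes the variables of $K$. Hence one that maps $K$ into a generalization of $D$ is a renaming.*
2. *If $K$ is acyclic, then only the identity maps $K$ into $D$.*
3. *For given $B$ and $d$, only finitely many acyclic $K$ of diameter at most $d$ arise from clauses $D\succeq B$.*

*Proof.* For item 1, extend the substitution by the identity outside $K$.

For item 2, the substitution $\theta$ induces an automorphism of the incidence tree that sends variables to variables, so it fixes a node. If $\theta$ is not the identity, some fixed node has a moved neighbour. All variables of a fixed literal are fixed, so this is a fixed variable $X$ in a moved literal $L$. Applying $\theta$ to $K[X,L]$ only maps $D$ into $D-\{L\}$, a contradiction.

For item 3, every literal generalizes a literal of $B$, and no variable has two branches that are variants with this variable fixed. The claim follows by induction on the depth of branches. □

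The next construction is used twice. Let $K$ be a component of $D$. Give every variable of $K$ some new variables, its *copies*. Give every nonvariable term $t$ of $K$ one new variable $\hat t$, its *twin*.

A *version* of a term or literal of $D$ is obtained in two steps. First, some disjoint occurrences of nonvariable terms of $K$ are replaced by their twins. Then each remaining occurrence of a variable of $K$ is replaced by one of its copies. The substitution $\pi$ sends copies and twins back to their originals.

Let $E\theta\subseteq D$. A *lift* of $\theta$ sends a variable $Y$ of $E$ to a copy or the twin of $Y\theta$ if $Y\theta$ is a term of $K$, and to $Y\theta$ otherwise. It sends each literal $L$ of $E$ to a version of $L\theta$.

## 3 Wild Search Spaces

We use the sparse incomparability theorem of Feder and Vardi [4]. It says that for every finite relational structure $\mathcal X$ and all $g,d$ there is a finite structure $\mathcal X'$ with three properties. Any $g$ tuples of $\mathcal X'$ form an acyclic structure; $\mathcal X'$ maps homomorphically to $\mathcal X$; and $\mathcal X'$ maps to a structure with at most $d$ elements only if $\mathcal X$ does.

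**Lemma 2.** *If $P\not\succeq Q$, then for every $g$ there is a $g$-sparse clause $P'\succeq P$ with $P'\not\succeq Q$.*

*Proof.* If a ground literal of $P$ is missing from $Q$, take that literal. Otherwise introduce a relation for every nonground $L\in P$, with one argument for every variable occurrence in $L$. In $\mathcal X$, whose elements are the variables of $P$, this relation holds only for the variables of $L$ in their order. In $\mathcal Y$, whose elements are the terms of $Q$ and one dummy, it holds for the tuples that turn $L$ into a literal of $Q$. Then $\mathcal X$ does not map to $\mathcal Y$. Apply the theorem with $d=|\mathcal Y|$, and read the tuples of $\mathcal X'$ as literals. □

**Lemma 3.** *A wild space contains clauses $C\succ D$ such that every acyclic generalization of $D$ subsumes $C$.*

*Proof.* Let $E$, $D$ and $K$ witness wildness. Give every variable $X$ of $K$ two copies $X^0$ and $X^1$, and fix one variable occurrence $o$ on a cycle of $K$. A version without twins of a literal of $K$ assigns a bit to each variable occurrence. Call it *unbalanced* if these bits are not all equal once the bit at $o$, if present, has been flipped. Let $C_0$ consist of all versions of literals of $D$ except the unbalanced ones, and let $C=E+C_0$. Then $E\succeq C\succeq D$.

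Let $T$ be acyclic and $T\theta\subseteq D$. A lift of $\theta$ is a choice of bits. Each literal of $T$ either imposes no condition or prescribes the differences between the bits of its variables. On a forest these conditions can be met, so $T\succeq C$.

Suppose that $K\psi\subseteq C$. By Lemma 1, $\psi$ is a renaming. As $K$ is connected and $K\not\succeq E$, we have $K\psi\subseteq C_0$. Since $\psi\pi$ permutes the variables of $K$, we may assume that it is the identity. Then $\psi$ sends each literal to a version of itself that has no twins and is not unbalanced. Adding the bit differences around the cycle through $o$ gives $0=1$ modulo 2. Hence $D\not\succeq C$. □

**Theorem 4.** *A wild convex space is universal and has no ideal refinement operator, upward or downward.*

*Proof.* Take $C$ and $D$ from Lemma 3. All clauses between them are in the space. We first observe:

(†) If $P\not\succeq Q$, $C\succeq Q$, and $G\succeq D$ is $|P|$-sparse, then $P\not\succeq Q+G$.

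Indeed, an image of $P$ in $Q+G$ uses an acyclic subset of $G$. This subset subsumes $C$, and therefore $Q$.

*Upward operators.* Let $E_1,\ldots,E_k$ be the one-step refinements of $D$. Choose $|D|$-sparse clauses $D_i\succeq D$ with $D_i\not\succeq E_i$. By (†), $C+D_1+\cdots+D_k$ is a proper generalization of $D$. It subsumes no $E_i$, so it cannot be reached.

*Downward operators.* Let $P$ be a most general one among the one-step refinements of $C$ that subsume $D$. Choose a $|P|$-sparse $P'\succeq P$ with $P'\not\succeq C$. By (†) we have $C\succ C+P'\succ P$, so $C+P'$ cannot be reached.

*Universality.* We construct generalizations $G_1,G_2,\ldots$ of $D$. Write $M_I$ for the least generalization of $D$ and the $G_i$ with $i\in I$. We maintain that for all $I\subseteq\{1,\ldots,n\}$
$$M_I\not\succeq J_{n,I},\qquad\text{where }J_{n,I}=C+\sum_{j\le n,\ j\notin I}G_j .$$
This holds for $n=0$. Given $G_1,\ldots,G_n$, let $g$ be the largest $|M_I|$. For each $I$ choose a $g$-sparse $M_I'\succeq M_I$ with $M'_I\not\succeq J_{n,I}$, and let $G_{n+1}$ be the sum of all $M_I'$. The condition for $I$ is preserved by (†). The condition for $I\cup\{n+1\}$ holds because $M'_I\succeq M_{I\cup\{n+1\}}$.

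The last step follows the representation of partial orders in [5]. Given a partial order on $p_1,p_2,\ldots$, put $I_k=\{i\le k\mid p_k\le p_i\}$ and
$$E_n=C+\sum\{M_{I_k}\mid k\le n,\ p_k\le p_n\}.$$
Let $p_n\le p_m$. A summand $M_{I_k}$ of $E_n$ is a summand of $E_m$ if $k\le m$. If $k>m$, then $I_m\subseteq I_k$, so it subsumes $M_{I_m}$. Hence $E_n\succeq E_m$.

Let $p_n\not\le p_m$. Every summand $M_{I_k}$ of $E_m$ subsumes $G_k$, and $k\notin I_n$. Thus $E_m\succeq J_{\max(m,n),I_n}$. Since $M_{I_n}\succeq E_n$, we get $E_n\not\succeq E_m$. □

## 4 Ideal Upward Refinement

Let $K$ be an acyclic component of a reduced clause $D$. Give each variable $X$ of $K$ one copy $X_L$ for every literal $L$ that contains it. We say that $X_L$ *points to* $L$, and *towards* every node that is reached from $X$ through $L$. The *critical* version $L^*$ of $L\in K$ is obtained by replacing each variable $X$ by $X_L$. Define
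$$F(D,K)=\{\text{all versions of literals of }D\}-\{L^*\mid L\in K\}.$$

**Lemma 5.** *$F(D,K)\succeq D$ and $K\not\succeq F(D,K)$. If $E\theta\subseteq D$ and $K\not\succeq E$, then some lift of $\theta$ maps $E$ into $F(D,K)$.*

*Proof.* The substitution $\pi$ maps $F(D,K)$ into $D$. Suppose that $\psi$ maps $K$ into $F(D,K)$. By Lemma 1, $\psi\pi$ is the identity, so $\psi$ chooses a copy of every variable. If every literal had a variable whose chosen copy points elsewhere, the incidence tree would have as many edges as nodes. So some $L$ is sent to $L^*$, a contradiction.

For the last claim, root the tree at a literal. Let $Y\theta$ be a variable $X$ of $K$. If $X$ has a child $M$ such that $K[X,M]$ cannot be mapped into $E$ with $X\mapsto Y$, send $Y$ to such an $X_M$. Otherwise send $Y$ to the copy that points to the parent of $X$.

Suppose that a literal of $E$ is sent to $L^*$. All its variables go to copies, so it is a variant $L\phi$ of $L$, and each $X\phi$ is sent to $X_L$. For every child $X$ of $L$, all branches below $X$ therefore map into $E$ with $X\mapsto X\phi$. If $L$ is the root, this gives $K\succeq E$. Otherwise let $X$ be the parent of $L$. Then $K[X,L]$ maps into $E$ with $X\mapsto X\phi$, so $X\phi$ was not sent to $X_L$. Both cases are contradictory. □

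**Refinement operator $\delta_S$.** Let $C\in S$ and let $D$ be its reduced form. Then $\delta_S(C)$ consists of those of the following clauses that belong to $S$:

1. $F(D,K)$, for every acyclic component $K$ of $D$;
2. the proper generalizations of $C$ with at most $|C|$ literals.

**Theorem 6.** *If $S$ is convex and tame and membership in $S$ is decidable, then $\delta_S$ is an ideal upward refinement operator.*

*Proof.* Local finiteness is clear, and properness follows from Lemma 5. Let $E\in S$ and $E\succ C$. Some component $K$ of $D$ does not subsume $E$, and $K$ is acyclic by tameness. Thus $E\succeq F(D,K)$, and $F(D,K)\in S$ by convexity.

Repeating this step gives pairwise inequivalent generalizations of $C$, all subsumed by $E$. Either we reach an equivalent of $E$, or we reach a clause with at least $|E|$ literals. In the second case item 2 gives $E$. □

## 5 The Structure of Tame Search Spaces

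Throughout this section $B$ is a fixed clause, and $S$ is a tame convex space with bottom clause $B$. The number of ground terms of $B$ is $\gamma$. Every ground term of a generalization of $B$ is among them. *Bounded* means bounded in terms of $B$ and the stated parameters, independently of $S$.

After introducing zigzags, we proceed in three steps. First, tameness forces a long dangling path, called a leg, to be part of a zigzag. Second, a long acyclic path can survive in the reduced form of $F(D,K)$ only if a long leg does. Third, we descend from $B$ to an arbitrary member of $S$.

### 5.1 Legs and Zigzags

The *place* of an occurrence of a term in a literal is the sequence of symbols and argument numbers that leads to it. A *link* $\lambda(X,Y)$ is a literal in which one binary symbol is applied to two distinct variables, with only unary symbols above it. Examples are $p(X,Y)$ and $q(g(f(X,Y)))$.

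The *$\lambda$-graph* of a clause has, for each literal $\lambda(s,t)$, an edge between a left vertex $s$ and a right vertex $t$. One term may give a vertex on each side. Paths and distances in Sections 5.1 and 5.2 refer to this bipartite graph.

- The *marks* of a vertex are its top function symbol, if it has one, and all places at which it occurs other than the place of its own side of $\lambda$. Marks on different sides count as different.
- A vertex without marks is *plain*.
- An *end* with mark $m$ is the most general vertex with that mark. If $m$ is a function symbol $f$, it is the term $f(Y_1,\ldots,Y_k)$ with distinct variables, $k\ge0$. If $m$ is a place, it is a variable together with the most general literal that has this variable at $m$.
- A *leg* of length $n$ is a path $x_0,\ldots,x_n$ in which $x_1,\ldots,x_{n-1}$ are plain and have degree two, and $x_0$ is an end. The terms of the end must occur only in the first edge and in the end's own literal.

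Substitutions preserve edges and marks, and an end can be mapped to any vertex with its mark. A dangling path of plain vertices can be *folded* onto any edge at the vertex from which it hangs. Two connected vertices of $B$ are joined by walks of every length $\ge|B|$ of the right parity.

A *zigzag* $Z_\ell$ of length $\ell\ge3$ consists of a path $z_0,\ldots,z_\ell$ with plain inner vertices and two ends. The ends have different marks and no common term. If $z_\ell$ is a constant, the zigzag may also contain one *ground edge*, which joins $z_\ell$ to a new constant. The component that remains without the ground edge is the *path* of the zigzag.

Zigzags without a ground edge form a *family* when they have the same link and marks. Zigzags with a ground edge form a family when they have the same link, first mark and ground edge; the parity of $\ell$ then determines which constant is $z_\ell$. Longer members of a family subsume shorter ones. Deleting all edges of the path except the first and the last gives a clause $Z_\infty$, which subsumes the whole family.

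*Example 2.* Ground edges are needed. Up to equivalence, the interval between $\{arc(b,c)\}$ and $\{arc(b,c),red(b)\}$ contains one clause for each distance from a red vertex to the edge $arc(b,c)$.

**Lemma 7.** *Zigzags are reduced. Moreover, let $E\theta\subseteq Z_\ell$.*

1. *If $\ell>|E|+2$, then $E\succeq Z_\infty$.*
2. *If the path $K$ of $Z_\ell$ does not subsume $E$, then $E$ maps into the next longer member of the family. A vertex with the first mark that $\theta$ sends to $z_0$ is again sent to $z_0$.*

*Proof.* The literal of an end may itself be an edge. It is then an isolated edge between a plain vertex and a vertex with one mark. So the path is the only walk of length $\ell$ from the first mark to the second. It follows that only the identity maps $Z_\ell$ into itself.

For item 1, the image of $E$ misses an inner edge of the path, and the two remaining parts can be folded.

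For item 2, by Lemma 5 it suffices to map $F(Z_\ell,K)$. Each $z_i$ has exactly two versions $z_i^+$ and $z_i^-$. We name them so that the critical version of the edge $z_iz_{i+1}$ is $z_i^+z_{i+1}^-$. Map $z_i^+$ to $z_i$ and $z_i^-$ to $z_{i+2}$ in $Z_{\ell+2}$. This respects the three other versions of each edge, and the marks, which are carried by $z_0^+$ and $z_\ell^-$. The twin of a term that properly contains some $z_i$ occurs in a single literal, and that literal is redundant. If there is a ground edge, also replace $z_{\ell+1}$ by its other constant; this gives $Z_{\ell+1}$.

Finally, a vertex sent to $z_0$ is now sent to $z_0$ or $z_2$, and $z_2$ is plain. □

### 5.2 From Legs to Zigzags

We try to close a cycle by adding a second route from the end of a leg. In a tame space the attempt must fail, and the failure simplifies the clause.

**Lemma 8.** *Let $C\in S$ be reduced, with a leg $x_0,\ldots,x_n=u$ of length $n\ge|B|+8$ whose end has mark $m$. Let $Q$ be the rest of $C$. Choose $u'$ and $n'$ in one of two ways.*

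1. *$u'$ is a vertex at distance two from $u$ in $Q$, and $n'=n$.*
2. *Some vertex $w$ connected to $u$ has a mark $s\ne m$ that is not a constant. Then $u'$ is a new end with mark $s$, and $n'\in\{n-1,n-2\}$ has the parity required by its side.*

*Then a substitution that fixes $x_0$ maps $C$ into a reduced clause $C'\in S$ in which $u$ does not occur. The clause $C'$ consists of a leg of length $n'$ from $x_0$ to $u'$, a subset of $Q$, and in case 2 the end $u'$.*

*Proof.* Add to $C$ a path $x_1,y_2,y_3,\ldots,y_{n'}=u'$ with new inner vertices, and a new vertex $z$ adjacent to $x_3$ and $y_3$. In case 2 also add the end $u'$. Call the result $E$. It contains the hexagon $x_1x_2x_3zy_3y_2$.

A substitution that maps $C$ into $B$ extends to $E$. Treat $y_2$ and $z$ like $x_2$, and $y_3$ like $x_3$. Send the rest of the new path along a walk to the image of $u'$ in case 1, or of $w$ in case 2. Hence $E\in S$. Let $\tau$ be a retraction of $E$ onto $C'$.

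We have $E\not\succeq C$. Otherwise, as $C$ is reduced, some substitution would map $E$ into $C$ and fix $C$. It would send $u'$ to a vertex within distance $n'$ of $x_0$. In case 1, $u'$ is fixed and has distance $n+2$. In case 2, no vertex so near has mark $s$.

If any edge of $y_3,\ldots,y_{n'}$ is deleted, the remainder does subsume $C$. Map the first part onto the old leg, and fold the second part onto an edge at $u'$ or $w$. Thus $C'$ contains all these edges, and $\tau$ fixes $y_3$ and $u'$. The only marked vertex within distance three of $y_3$ is $x_0$. So $\tau$ fixes $x_0$, and with it the unique shortest path $x_0x_1y_2y_3$.

Suppose that $\tau$ fixes $u$. The old leg is the unique shortest path from $x_0$ to $u$, so it is fixed. So is $z$, the only common neighbour of $x_3$ and $y_3$. The component of $C'$ that contains the hexagon is then cyclic and contains all of $C'-C$. Since $C'\not\succeq C$, this component does not subsume $C$. This contradicts tameness.

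Hence $u$ does not occur in $C'$. Sending each of $z,x_2,\ldots,x_{n-1}$ to $y_2$ or $y_3$, according to its side, now maps $C'$ into itself. As $C'$ is reduced, it contains none of these variables. □

**Lemma 9.** *If a reduced clause $C\in S$ has a leg of length at least $|B|+9$, then the block $P$ of that leg is a zigzag.*

*Proof.* Prolong the leg until $u=x_n$ is not a plain vertex of degree two, and keep the notation of Lemma 8. We first prove, by induction on $|Q|$:

(‡) $P$ maps into a zigzag with the same link, with $x_0\mapsto z_0$. If this zigzag has a ground edge, that edge is in $C$.

If case 1 of Lemma 8 applies, then $C'$ has fewer literals outside its leg and no new ground literals. The induction hypothesis gives (‡).

Otherwise the vertices connected to $u$ in $Q$ form a star with centre $u$. None of them has mark $m$, or the leg could be folded away. If one has a mark that is not a constant, then case 2 maps $P$ into a zigzag block of $C'$.

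So assume that every vertex of the star is plain, or is a constant without other marks. A plain neighbour of $u$ in $Q$ could be mapped to $x_{n-1}$, so all these neighbours are constants. If there is at most one, then $u$ is a constant too, because a plain $u$ would be redundant or have degree two. In that case $P$ is itself a zigzag.

We show that two neighbours $w,w'$ are impossible. Replace the leg by one of length $n-1$ that leads to $w$. The resulting clause is subsumed by $C$ and subsumes $B$. Its reduced form retains the whole new leg, since otherwise folding the remains of that leg would map $C$ into a proper subset of itself. It also retains the constants $w,w'$ and their common neighbour $u$. Case 1 of Lemma 8 now says that a substitution removes the constant $w$, which is absurd. This proves (‡).

Within the family found, there is a longest zigzag $Z_\ell$ that satisfies (‡). Indeed, for $\ell>|P|+2$ the block $P$ would map into the first edge and its end, which form a proper subset of $P$. By Lemma 7 the path of $Z_\ell$ subsumes $P$. A ground edge of $Z_\ell$ is in $C$ and shares a constant with $P$, so it is in $P$. Thus $P\sim Z_\ell$, and both clauses are reduced. □

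### 5.3 From Long Paths to Legs

In this subsection $D\succeq B$ is reduced, $K$ is a nonground acyclic component of $D$, and $F=F(D,K)$. Let $\tau$ be a retraction of $F$ onto $C$. A literal of $F$ belongs to $C$ iff $\tau$ fixes its variables. Copies, and twins of nonground terms, are called *inner* variables. They occur only in versions of literals of $K$.

**Lemma 10.**

1. *$\tau$ fixes $D-K$.*
2. *$L^*\tau\notin C$ for all $L\in K$. Consequently, if $t^*$ is the version of a term $t$ in $L^*$, then $s\tau\ne t^*\tau$ for every other version $s$ of $t$. In particular, $\tau$ does not identify two copies of a variable.*
3. *Let $v$ be a variable of $C$ that is a version of a term $t$ with a single variable $X$. Let $M\in K$ contain $t$, and let $v\neq X_M$. Then the branch $K[X,M]$ is* kept*: for each of its variables other than $X$, the copy that points towards $X$ lies in the component of $v$ in $C$.*

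*Proof.* 1. The substitution $\tau\pi$ maps $D-K$ into $D$. Extended by the identity on $K$, it is a permutation. So $\tau$ permutes the variables of $D-K$, and being idempotent it fixes them.

2. Replace every variable of $K$ by the copy that points towards $L$. This maps $K$ into $F\cup\{L^*\}$. If $L^*\tau\in C$, we would get $K\succeq C$, contrary to Lemma 5. For the consequence, note that replacing $t^*$ by $s$ turns $L^*$ into a literal of $F$.

3. In the branch, replace $t$ by $v$ and every variable $Y\ne X$ by its copy that points towards $X$. The result is a connected subset of $F$. Applying $\tau\pi$ gives a substitution that maps the branch into $D$ and fixes $X$. By Lemma 1 it is the identity. So $\tau$ sends the chosen copy of $Y$ to a copy of $Y$, and by item 2 to itself. □

Let $K'$ be an acyclic component of $C$. A *track* of length $k$ is a path $x_1,L_1,x_2,\ldots,x_k,L_k$ in the incidence tree of $K$ such that all copies $x_i^+=(x_i)_{L_i}$ are variables of $K'$.

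**Lemma 11.** *If there is no track of length $k$, then the paths in the incidence tree of $K'$ whose variables are all inner have bounded length.*

*Proof.* A branch that is kept by a variable of $K'$ has bounded depth, since a long path in it, read towards its root, is a track.

If $K'$ contains two copies of one variable, then all branches at that variable are kept. So $K$ has bounded diameter, and by Lemma 1 bounded size. There are then boundedly many inner variables.

Otherwise every literal of $K$ has boundedly many versions in $K'$. Project the literals of the given path to $K$ by $\pi$. Suppose that two consecutive literals, joined by $v$, project to $M\ne M'$. Then $v\pi$ occurs in both $M$ and $M'$, so it has a single variable $X$. The projected literals and these connections $M,X,M'$ form a subtree $T$ of the incidence tree of $K$.

Each $X$ arises from boundedly many $v$: one copy, and twins of boundedly many terms. So $T$ has bounded degree. By Lemma 10(3), all but at most one of the branches that $T$ enters at $X$ are kept. A long path in $T$ would pass a variable with two deep branches, so $T$ has bounded diameter. Hence $T$ is bounded, and so is the given path. □

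**Lemma 12.** *For every $n$ there is a $k$, depending only on $n$ and $B$, such that a track of length $k$ implies that $C$ has a leg of length $n$ in $K'$.*

*Proof.* We pass to shorter stretches of the track a bounded number of times, and ignore a few indices at their borders. Write $x_i^-$ for the copy of $x_i$ that points to $L_{i-1}$.

*Avoiding ground terms.* Let $\tilde L\in K'$ be a version of $L\in K$ with an occurrence of a ground term $c$. Replacing this occurrence by $\hat c$ gives a literal of $F$. So replacing it by $c'=\hat c\tau$ gives a literal of $C$.

We claim that $c'$ is not ground. Otherwise, replacing the occurrence by $c'$ in $L$ gives a literal $L'$ of $D$ with the same variables as $L$, so $L'\in K$. Put $\hat c$ at that place in $L'^*$. The result is a version of $L$ in $F$, and $\tau$ sends it to $L'^*\tau$. This contradicts Lemma 10(2).

Fix a variable of $c'$. It shares a literal with every variable of every such $\tilde L$. The $x_i^+$ lie on a path in a tree, so at most three of them share a literal with it. After discarding at most $3\gamma$ indices, we find a long stretch on which no literal of $C$ that contains an $x_i^+$ has a ground term.

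*Finding a link.* Let $L_i(s,t)$ be $L_i^*$ with $s$ and $t$ in place of $x_i^+$ and $x_{i+1}^-$. Its other variables are in $K'$ by Lemma 10(3). Put $y_i=x_i^-\tau$, so that $y_i\ne x_i^+$. Applying $\tau$ to three noncritical versions of $L_i$ shows that $K'$ contains
$$L_i(x_i^+,x_{i+1}^+),\qquad L_i(y_i,x_{i+1}^+),\qquad L_i(y_i,y_{i+1}).$$
The first two are distinct literals of a tree, so they share only $x_{i+1}^+$. Thus $L_i$ has no variables besides $x_i$ and $x_{i+1}$. It has no ground terms either, so it has one binary symbol, and all its other symbols are unary.

The terms $y_i$ are not ground. Let $a$ and $b$ be variables of $y_i$ and $y_{i+1}$. The walks
$$x_{i+1}^+,\ L_i(y_i,x_{i+1}^+),\ a,\ L_i(y_i,y_{i+1}),\ b$$
$$x_{i+1}^+,\ L_{i+1}(x_{i+1}^+,x_{i+2}^+),\ x_{i+2}^+,\ L_{i+1}(y_{i+1},x_{i+2}^+),\ b$$
do not backtrack, so they coincide. Hence $L_{i+1}=L_i\{x_i/y_i\pi\}$, and $y_i$ contains $x_{i+2}^+$. The size of $L_i$ therefore never decreases, and it increases unless $y_i=x_{i+2}^+$. Sizes are bounded, so on a long stretch
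$$x_i^-\tau=x_{i+2}^+\qquad\text{and}\qquad L_{i+1}=L_i\{x_i/x_{i+2}\}.$$
There the $L_i$ form a path $\ldots,t_i,t_{i+1},\ldots$ in the graph of one link $\lambda$, where $x_i$ is the only variable of $t_i$. Write $t_i^\pm$ for $t_i\{x_i/x_i^\pm\}$.

Let $s\ne t_i^+$ be a version of $t_i$. In $F$ it is adjacent to $t_{i+1}^+$ and $t_{i+1}^-$. So $s\tau$ is a nonground common neighbour of $t_{i+1}^+$ and $t_{i+3}^+$. As $K'$ is a tree, $s\tau=t_{i+2}^+=t_i^-\tau$. Lemma 10(2), applied to $L_{i-1}$, gives $s=t_i^-$. So $t_i$ has only two versions. This means that $t_i=x_i$, and that $x_i$ is a plain vertex of degree two in $D$.

*Following the path back.* Prolong this stretch backwards in the $\lambda$-graph of $K$, up to the first vertex that is not plain of degree two. Renumber so that this vertex is $x_0$ and the first edge is $L_0$. Let $x_0^+$ be the version of $x_0$ in $L_0^*$. By Lemma 10(3), $\tau$ fixes all $x_i^+$.

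By backward induction, $s\tau=x_{i+2}^+$ for every version $s\neq x_i^+$ of $x_i$, down to $i=0$. Indeed, $s$ is adjacent to $x_{i+1}^+$ and $x_{i+1}^-$, so $s\tau$ is adjacent to $x_{i+1}^+$ and $x_{i+3}^+$. Their only common neighbour in $F$ is $x_{i+2}^+$.

It follows that $x_1^+,x_2^+,\ldots$ are plain and have degree two in $C$. It remains to show that $x_0^+$ is the end of a leg. We use that $x_2^+$ is plain in $F$.

Suppose that $x_0$ is a variable. It occurs in a literal $M\ne L_0$, because $D$ is reduced. There is only one such $M$, because $\tau$ identifies all its copies other than $x_0^+$. By the choice of $x_0$, its place in $M$ is a mark. If a subterm of $M$ disjoint from $x_0$ had a second version, then putting that version in $M^*$ and applying $\tau$ would give $x_2^+$ this mark. So all such subterms are variables that occur only in $M$. The version of $M$ with $x_0^+$ is in $C$ by Lemma 10(3). Each other version of $M$ in $F$ has a twin that occurs nowhere else, so it is redundant and is not in $C$. Thus $x_0^+$ is an end as required.

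Suppose that $x_0=f(s_1,\ldots,s_j)$. Only a variable can be mapped to $x_2^+$, so the only versions of $x_0$ are $x_0^+$ and the twin. Hence $s_1,\ldots,s_j$ are distinct variables that occur only in $L_0$. If $j>0$, we are done. If $j=0$, take any occurrence of the constant $x_0$ in $C$. Replacing it by the twin and applying $\tau$ puts $x_2^+$ there. So the occurrence is in an edge to $x_1^+$ or $x_3^+$, and $F$ has no edge from $x_0$ to $x_3^+$. The constant therefore occurs only in the first edge. □

### 5.4 The Structure Theorem

Let $E\in S$. The *descent* to $E$ starts with the reduced form $D$ of $B$. As long as $D\not\sim E$, it takes the first applicable step below and reduces the result.

1. If a ground literal $L$ of $D$ is not in $E$, replace $D$ by $F(D,\{L\})$.
2. Suppose that $D$ has a zigzag block $Z$ whose path does not subsume $E$. Map $E$ into $D$, and consider the blocks of $E$ that go into $Z$. Replace $Z$ by the longest member of its family that they all subsume, or by $Z_\infty$ if there is no longest one.
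3. Otherwise choose a component $K\not\succeq E$, which is acyclic by tameness, and replace $D$ by $F(D,K)$.

By Lemmas 5 and 7, $E\succeq D$ holds throughout, so $D$ stays in $S$. No step creates a ground literal. Hence the steps of kind 1 come first, and there are at most $|B|$ of them.

By Lemma 7, a step of kind 2 decreases the number of zigzag blocks whose path does not subsume $E$. Apart from a zigzag, it creates only blocks of at most two literals.

In a step of kind 3, $K$ is nonground and lies in a block $P$ that is not a zigzag. The step replaces $P$ by a subset of $F(P,K)$. Afterwards $K$ never subsumes $D$ again.

Fix a computable increasing function $\varphi$, depending on $B$, such that $\varphi(n)\ge n$ and $|F(P,K)|\le\varphi(n)$ whenever $P\succeq B$ and $|P|\le n$.

**Theorem 13.** *For every clause $B$ there is a number $\kappa$ with the following property. If $S$ is a tame convex space with bottom clause $B$, then every block of every reduced member of $S$ is a zigzag or has at most $\kappa$ literals.*

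*Proof.* We bound the diameters of the components removed in steps of kind 3. The difficulty is that a step can join old components through the twin of a ground term. We show that such joins cannot be nested more than $\gamma$ deep.

A variable $v$ *shadows* a ground term $c$ in $D$ if replacing any one occurrence of $c$ in a literal of $D$ by $v$ gives a literal of $D$. The *rank* of a component is the number of ground terms of $B$ that are shadowed by one of its variables.

By Lemmas 11 and 12, there is a bound $d$ such that a path of inner variables longer than $d$ yields a leg of length $|B|+9$. Choose $\Delta(-1)\ge\max(d,4)$ larger than all diameters that can occur at the end of the steps of kind 1. Put
$$\Delta(j)=(\gamma+1)(\Delta(j-1)+4).$$
We claim that from then on every acyclic component of rank $j$ outside the zigzag blocks has diameter at most $\Delta(j)$. Steps of kind 2 preserve this, because they do not affect shadowing in other blocks.

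Consider a step of kind 3 from $D$ to $C\subseteq F(D,K)$. The components of $D-K$, which we call *old*, are contained in $C$ by Lemma 10(1). We note two facts.

- If a variable $v$ outside $K$ shadows $c$ in $D$, then $c$ is not a term of $K$. Otherwise $v$ would share a literal with a variable of $K$. Moreover, $v$ still shadows $c$ in $C$: the replacement gives a version of a literal of $D-K$, and the retraction fixes its variables.
- If a twin $\hat c$ of a ground term occurs in $C$, then it shadows $c$ in $C$, for the same reason.

So old components that remain components do not lose rank. Let $K'$ be any other acyclic component of $C$ outside the zigzag blocks, and let $j$ be its rank.

Suppose that $K'$ contains an old component $M$. Then some version of a literal of $M$ in $K'$ contains a twin $\hat c$, where $c$ is a ground term of $K$. By the two facts, $K'$ shadows $c$ and everything that $M$ shadows, while $M$ does not shadow $c$. So $M$ has rank less than $j$. It lies in the block of $K$, so its diameter is at most $\Delta(j-1)$.

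Cut any path of $K'$ at the twins of ground terms. This leaves at most $\gamma+1$ pieces. The variables of a piece are all inner, or all belong to one old component $M$. In the first case the piece has length at most $d$, since otherwise $K'$ would lie in a zigzag by Lemma 9. In the second case its length is at most $\Delta(j-1)+2$, because $M$ is a subtree of $K'$. Thus $K'$ has diameter at most $\Delta(j)$, which proves the claim.

Every component removed in a step of kind 3 therefore has diameter at most $\Delta(\gamma)$. By Lemma 1 there are boundedly many such components, and each is removed at most once. So the descent has boundedly many steps of kind 3, and it terminates with the reduced form of $E$. Each of these steps raises the largest size of a nonzigzag block from $n$ to at most $\varphi(n)$. Hence this size is bounded at the end. □

**Theorem 14.** *For every convex space $S$, with or without a bottom clause, the following are equivalent.*

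1. *$S$ is tame.*
2. *No member of $S$ has infinitely many pairwise incomparable generalizations in $S$.*
3. *$S$ is not universal.*

*If membership in $S$ is decidable, they are also equivalent to:*

4. *$S$ has an ideal upward refinement operator.*

*Proof.* Let $S$ be tame and $B\in S$. The generalizations of $B$ in $S$ form a tame convex space with bottom clause $B$. Only finitely many families of zigzags subsume $B$, and a reduced clause has at most one block from each family.

By Theorem 13, a reduced member is therefore determined by a choice from a finite set of blocks and families, together with a bounded number of lengths. Among infinitely many members, infinitely many make the same choice. By Dickson's lemma two of them have componentwise comparable lengths, so these two are comparable. Thus 1 implies 2.

A universal space contains an infinite antichain with a common specialization, so 2 implies 3. By Theorem 4, each of 3 and 4 implies 1. By Theorem 6, 1 implies 4. □

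## 6 Deciding Tameness

### 6.1 Version Spaces

Let $V$ be the version space given by $A,B,N_1,\ldots,N_k$. Membership in $V$ is decidable. If $V$ is not empty, then $B$ is a bottom clause of $V$.

**Lemma 15.** *$V$ is wild iff some reduced $D\in V$ has a cyclic component $K$ with $K\not\succeq A$.*

*Proof.* A component that fails to subsume a member of $V$ does not subsume $A$.

Conversely, for each $j$ with $K\not\succeq N_j$, choose a $|K|$-sparse $K_j\succeq K$ with $K_j\not\succeq N_j$. Put $E=A+(D-K)+\sum_jK_j$. For the other $j$ we have $D-K\not\succeq N_j$. So $E\in V$ and $E\succeq D$.

By Lemma 1, a substitution that maps $K$ into $E$ is a renaming, so it maps $K$ into one summand. This summand is not $A$ by assumption, not $D-K$ because $D$ is reduced, and not a $K_j$ because $K$ is cyclic. Hence $K\not\succeq E$. □

**Theorem 16.** *Given $A,B,N_1,\ldots,N_k$, it is decidable whether their version space is tame. Hence it is decidable whether it is universal, and whether it has an ideal upward refinement operator.*

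*Proof.* By Lemma 15, wildness has a finite witness that can be checked. We show that tameness has one too. Let $\kappa\ge2$ be at least $\varphi^{|B|}(|B|)$, which bounds all clauses met during steps of kind 1. Consider the condition:

$(*_\kappa)$ Whenever the nonzigzag blocks of a reduced $D\in V$ have at most $\varphi(\kappa)$ literals, they have at most $\kappa$ literals, and every cyclic component of $D$ subsumes $A$.

If $V$ is tame, then $(*_\kappa)$ holds for all large $\kappa$, by Theorem 13 and Lemma 15.

Conversely, assume $(*_\kappa)$, and run the descent to any $E\in V$. By induction, the nonzigzag blocks always have at most $\kappa$ literals. In a step of kind 3, the component $K$ does not subsume $A$, so it is acyclic and the step can be taken. There are finitely many such $K$, so the descent terminates. Thus $(*_\kappa)$ applies to every reduced member of $V$, and $V$ is tame by Lemma 15.

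It remains to decide $(*_\kappa)$. Let $D$ be a counterexample, with an offending nonzigzag block $P$. Put $\ell=\varphi(\kappa)+|B|+4$. Shorten every longer zigzag block by an even amount, to length $\ell$ or $\ell-1$. The result $D'$ satisfies $D\succeq D'\succeq B$, so $D'\in V$.

The block $P$ subsumes no other block of $D'$. For if it subsumed a shortened zigzag, then by Lemma 7 it would subsume $Z_\infty$, and hence the original zigzag. All blocks of $D'$ are reduced, so its reduced form is obtained by dropping blocks, and it retains $P$. It is again a counterexample, and now all its blocks have a known bounded size. There are only finitely many reduced generalizations of $B$ of this kind, and we can test them all.

Search in parallel for a witness of wildness and for a $\kappa$ that satisfies $(*_\kappa)$. Exactly one search succeeds. The last sentence of the theorem follows from Theorem 14. □

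### 6.2 Definite Clauses and Digraphs

**Corollary 17.** *Items 2, 3 and 4 of Theorem 14 remain equivalent for sets of definite clauses that are convex among the definite clauses and have decidable membership. They remain decidable for version spaces of definite clauses.*

*Proof.* For an atom $H$, let $S_H$ be the set of bodies of the members with head $H$, where the variables of $H$ are regarded as new constants. This is a convex space in the earlier sense.

Let $D$ be a definite clause with head $H\sigma$. Let $D_H$ be the finite set of literals, over the variables of $D$ and the new constants, that $\sigma$ turns into body literals of $D$. Then $H\leftarrow Q$ subsumes $D$ iff $Q\succeq D_H$.

If some $S_H$ is wild, then $S$ is universal. It has no ideal upward operator either, because a chain of generalizations cannot return to a head that it has left.

Suppose that all $S_H$ are tame. A head has finitely many generalizations, so item 2 holds. For an ideal operator, use $\delta_{S_H}$ at a clause $D$ with head $H$. Add those clauses $H'\leftarrow D_{H'}$ that are in $S$, for all $H'$ properly more general than $H$.

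For a version space, only finitely many heads $H$ occur. Each $S_H$ is the version space given by the instantiated body of $A$, by $B_H$, and by those $(N_j)_H$ that are defined. So Theorem 16 applies. □

Function-free clauses of positive literals are finite relational structures, and reduced clauses are cores. So Theorem 14 and Lemma 15 say that an interval with least element $A$ in the homomorphism order is universal iff it contains a core with a cyclic component that does not map to $A$. Theorem 13 describes the other intervals, and Theorem 16 tells the two kinds apart.

For digraphs the description can be made explicit. The *height* of an oriented tree is the length of the shortest directed path to which it maps. We use two results from [7]. The oriented trees of height at most three form a chain. If $T_1\succ T_2$ are oriented trees and $T_2$ has height at least four, then some oriented tree lies strictly between them.

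**Corollary 18.** *Every interval in the homomorphism order of finite digraphs is universal, or is isomorphic to the product of a finite Boolean lattice and a chain.*

*Proof.* Let the interval between $A$ and $B$ be tame, with $B$ reduced. Let $\mathcal P$ be the set of connected reduced $G$ with $G\succeq B$ and $G\not\succeq A$. Without constants, a connected clause subsumes a sum only if it subsumes a summand. So the members of the interval correspond to the finitely generated subsets of $\mathcal P$ that are closed under generalization. Each $G\in\mathcal P$ is a component of the reduced form of $A+G$, so it is a tree.

Let $G\in\mathcal P$ have height at least four. Then $F(G,G)$ is connected. To see this, take an arc whose two vertices both have degree at least two. Its versions form a connected graph on the copies of these vertices. Moving outwards, each copy of a further vertex is adjacent to a copy of the preceding one.

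If $F(G,G)\not\succeq A$, then its reduced form is a tree, and by Lemma 5 nothing lies strictly between it and $G$. This contradicts [7]. So $G$ has no proper generalization in $\mathcal P$.

Now $G$ subsumes a component of $B$, which is also in $\mathcal P$ and has height at least four. So $G$ is that component. Hence $\mathcal P$ consists of a chain and of finitely many elements that are comparable to no others. □

## 7 Conclusions and Future Research

We have shown that convex search spaces ordered by $\theta$-subsumption are of two kinds. Wild spaces embed every countable partial order and have no ideal operator. In a tame space with a bottom clause, all reduced clauses are built from zigzags and from finitely many other blocks. Tame spaces with decidable membership have an ideal upward operator, and tameness is decidable for version spaces with a bottom clause. The nonexistence of ideal upward refinement found in [8] thus extends to every convex space except these very thin ones.

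We have made no attempt at efficiency. The bound in Theorem 13 is very large, and we do not know the complexity of deciding tameness. Our proofs also rely on convexity, so they do not cover language biases such as determinacy or bounded treewidth. Nor do they cover implication between recursive clauses, or subsumption relative to nonground background knowledge. It would be interesting to know whether a similar division into tame and wild holds in those settings.
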